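\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[title]{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Parameter Recovery for GAT-GMM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
GAT-GMM is a minimax method for learning Gaussian mixture models, due to Farnia, Wang, Das, and Jadbabaie. Its main guarantee concerns a symmetric mixture of two Gaussians with unknown mean and covariance: among well-separated generators, only the true mixture is stationary. We give a short proof of this guarantee from one elementary fact. If an odd function satisfies $f(u)>uf'(u)$ for $u>0$, then $\E[f(U)]>\E[U]\,\E[f'(U)]$ for every Gaussian $U$ with positive mean. The proof also weakens the original signal-to-noise condition to a non-orthogonality condition and does not need the discriminator's problem to be concave. Like the original proof, it takes the generator's covariance to be nonsingular, and we show that the guarantee is false otherwise.
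\end{abstract}

\section{Introduction}
A generative adversarial network (GAN) \cite{gan} fits a distribution by training a generator against a discriminator. The generator's loss is usually non-convex, so gradient methods can be expected to find only its stationary points. One therefore wants to know when a stationary generator must reproduce the data distribution.

Farnia, Wang, Das, and Jadbabaie \cite{gat} answered this question for symmetric two-component Gaussian mixture models (GMMs). Their method, GAT-GMM, pairs a linear generator having a random sign with a discriminator made of a quadratic form and two softmax terms. Their main recovery result \cite[Theorem 4]{gat} says that the true mixture is the only stationary point in a region of well-separated generators. It builds on the corresponding statement for global minimizers \cite[Theorem 3]{gat}. We prove both. Their transport, iteration-count, and generalization bounds are separate results, which we neither use nor revisit.

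Each of the two original proofs needs a scalar function to be monotone. In \cite{gat}, each derivative is expanded in Gaussian averages of $\tanh$ and its first three derivatives. The terms are then compared using three lemmas, a study of the zeros of symmetrized translates of $2\tanh''+\tanh'''$, and a lower bound on the signal-to-noise ratio.

Our observation is that, left unexpanded, the two derivatives are the same expression:
\[
\E[g'(U)]-\E[U]\,\E[g''(U)],\qquad g(u)=u\tanh u,\quad U\text{ Gaussian}.
\]
Because $g'(u)/u$ decreases on $(0,\infty)$, this expression has the sign of $\E[U]$, whatever the variance. Proving this takes a few lines and replaces all of the analysis just described. The contributions of this note are:
\begin{itemize}[leftmargin=*]
\item Deriving both recovery theorems from a single Gaussian inequality,
\item Removing the signal-to-noise and concavity requirements from these theorems,
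\item Showing that two non-degeneracy assumptions, used in the original proofs but absent from the statements, cannot be dropped.
\end{itemize}

\section{Related Work}
\textbf{Recovery Guarantees for GAT-GMM:}
The closest work is \cite[Appendices B.6 and B.7]{gat}, and we keep its outline. The reduction to an even discriminator, the study of $\E[U\tanh U]$ at fixed second moment, and the step showing that the two softmax vectors are parallel all come from there. Our Lemma \ref{lem:sign} replaces its Lemmas 7--9, the first of which is the case $f=\tanh$. The method is also the subject of Wang's thesis \cite{wang}. Our comparisons and numbering refer to the arXiv version of \cite{gat}, which contains the only proof we have seen.

\textbf{Other Landscape Results for Mixtures:}
Diamandis et al.\ \cite{wmlr} adapt the minimax approach to mixed linear regression, and likewise argue that the two softmax terms cancel at a stationary point. For symmetric two-component GMMs with known covariance, \cite{dtz,xhm} analyze the EM algorithm globally, and \cite{mmd} classifies the stationary points of the maximum mean discrepancy.

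\textbf{Sign-change Inequalities:}
Lemma \ref{lem:sign} uses a classical device: subtract a function that the kernel annihilates, so that the sign changes of integrand and kernel coincide. See Karlin and Novikoff \cite{kn}, and see \cite{bmp} for inequalities for star-shaped functions. The symmetrization by $\tanh$ in that proof is familiar from analyses of EM. We claim no novelty for either technique.

\section{Preliminaries}
\subsection{Symmetric Mixtures and the GAT-GMM Objective}
Let $Z\sim\N(0,I_n)$ and $W_X\sim\N(\mu_X,\Sigma_X)$, and let $Y$ be an independent uniform sign. The data vector is $X=YW_X$. The generator with parameters $(\Lambda,\mu)\in\R^{n\times n}\times\R^n$ outputs $G=YW$, where $W=\mu+\Lambda Z$ has covariance $\Sigma=\Lambda\Lambda^T$. We call $(\Lambda,\mu)$ \emph{correct} if $\mu=\pm\mu_X$ and $\Sigma=\Sigma_X$.

Fix $\lambda>0$ and $d\in\R^n$. The loss of \cite{gat} is
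\begin{align*}
\cL(\Lambda,\mu)=\max_{A,b_1,\dots,b_4}\;&\E[\bar D(X)]-\E[\bar D(G)]\\
&-\frac{\lambda}{2}\Bigl(\|A\|_F^2+\|b_1-d\|^2+\|b_2+d\|^2+\|b_3-d\|^2+\|b_4+d\|^2\Bigr),
\end{align*}
where
\[
\bar D(x)=\frac12x^TAx+\log\frac{e^{b_1^Tx}+e^{b_2^Tx}}{e^{b_3^Tx}+e^{b_4^Tx}}.
\]
A pair $(\Lambda,\mu)$ is \emph{stationary} if $\cL$ is differentiable there with zero gradient.

Write $b_1,b_2=\bar b\pm b$ and $b_3,b_4=\bar c\pm c$. Then $\bar D(x)=(\bar b-\bar c)^Tx+D(x)$, with the even function
\begin{equation}\label{eq:D}
D(x)=\tfrac12x^TAx+\log\cosh(b^Tx)-\log\cosh(c^Tx).
\end{equation}
Since $X$ and $G$ are centered, $\bar b$ and $\bar c$ enter the objective only through $-\lambda(\|\bar b\|^2+\|\bar c\|^2)$. Hence $\cL=\max_{A,b,c}J$, where
\[
J=\E[D(W_X)]-\E[D(W)]-\tfrac{\lambda}{2}\|A\|_F^2-\lambda\|b-d\|^2-\lambda\|c-d\|^2 .
\]
The maximum is attained because the expectations grow at most linearly in $(A,b,c)$. Put $S=\E[WW^T]$ and $R(b)=\E[W\tanh(b^TW)]$, and define $S_X,R_X$ from $W_X$ in the same way. Every maximizer satisfies the first-order conditions
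\begin{equation}\label{eq:foc}
2\lambda A=S_X-S,\qquad 2\lambda(b-d)=R_X(b)-R(b),\qquad 2\lambda(c-d)=R(c)-R_X(c).
\end{equation}
In particular, $A$ is symmetric, and $|\tanh|\le1$ gives
\begin{equation}\label{eq:r}
\|b-d\|,\ \|c-d\|\ \le\ r:=\frac{\E\|X\|+\E\|G\|}{2\lambda}.
\end{equation}

\subsection{Two Standard Tools}
\emph{Stein's identity} \cite{stein} is Gaussian integration by parts: if $V\sim\N(m,C)$ and $\phi$ is $C^1$ with bounded gradient, then $\E[(V-m)\phi(V)]=C\,\E[\nabla\phi(V)]$.

\emph{Danskin's theorem} \cite{danskin} concerns $\max_{y\in K}F(\theta,y)$, where $K$ is compact and $F,\nabla_\theta F$ are continuous. If the maximizer $y_0$ at $\theta_0$ is unique, then the maximum is differentiable at $\theta_0$ with gradient $\nabla_\theta F(\theta_0,y_0)$. It applies to $\cL$ because \eqref{eq:foc} keeps the maximizers bounded, locally in $(\Lambda,\mu)$.

All integrands below, and their derivatives, have polynomial growth locally uniformly in the parameters. This justifies differentiating under the expectations.

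\section{Recovery Guarantees for Symmetric Mixtures of Two Gaussians}
We begin with global minimizers. They identify the mixture as soon as $d$ is not orthogonal to its component means.

\begin{thm}\label{thm:min}
Let $\lambda>0$ and $d^T\mu_X\neq0$. Then $\min\cL=0$, and the minimizers are exactly the correct pairs.
\end{thm}
\begin{proof}
See Appendix \ref{app:min}.
\end{proof}

For stationary points we also ask for non-orthogonality to the generator's mean, along the vectors that \eqref{eq:r} leaves available to the discriminator.

\begin{thm}\label{thm:stat}
Let $\lambda>0$ and $d^T\mu_X\neq0$. Every correct pair is stationary. Conversely, let $(\Lambda,\mu)$ be stationary with $\Lambda$ invertible, and suppose that
\begin{equation}\label{eq:nonorth}
\tilde d^T\mu\neq0\qquad\text{for every }\tilde d\neq0\text{ with }\|\tilde d-d\|\le r .
\end{equation}
Then $(\Lambda,\mu)$ is correct.
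\end{thm}
\begin{proof}
See Appendix \ref{app:stat}.
\end{proof}

Assumption \eqref{eq:nonorth} holds whenever $|d^T\mu|>r\|\mu\|$, so for large $\lambda$ it allows heavily overlapping components. We now deduce the results of \cite{gat}, which are phrased in terms of the following separation condition.

\begin{condition}[\cite{gat}]\label{cond}
The parameters $(\mu,\Sigma)$ are separated along $\tilde d$ if
$\;2\tilde d^T\Sigma\tilde d+(\tilde d^T\Sigma\tilde d)^{1/2}\le|\tilde d^T\mu|$.
\end{condition}

\begin{cor}[Theorems 3 and 4 of \cite{gat}]\label{cor}
Let $(\mu_X,\Sigma_X)$ satisfy Condition \ref{cond} along $d$, with $d^TX$ not almost surely zero.
\begin{enumerate}[label=(\alph*)]
\item The minimizers of $\cL$ are exactly the correct pairs.
\item Take a feasible set containing a correct pair, and let $\rho$ be the supremum of $\E\|G\|$ over it. Assume that each feasible pair satisfies Condition \ref{cond} along all $\tilde d$ with $\|\tilde d-d\|\le\rho/\lambda$. Then the correct pairs are stationary, and no other feasible pair with invertible $\Lambda$ is stationary.
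\end{enumerate}
\end{cor}
\begin{proof}
Under Condition \ref{cond}, $\tilde d^T\mu=0$ forces $\tilde d^T\Sigma\tilde d=0$. Applied to the data, this gives $d^T\mu_X\ne0$. Applied to a feasible pair with invertible $\Lambda$, it gives \eqref{eq:nonorth}, since $r\le\rho/\lambda$. Now use Theorems \ref{thm:min} and \ref{thm:stat}.
\end{proof}

Part (a) covers all minimizers, while \cite{gat} treats the separated ones. Part (b) omits the original hypothesis $\E\|X\|^2+\E\|G\|^2\le\lambda$. The corollary also makes two assumptions explicit. The proof of Theorem 4 in \cite{gat} assumes that $\Lambda$ has full rank, and the proof of Theorem 3 there takes $d^T\mu_X$ to be nonzero. Neither assumption can be dropped.

\begin{remark}\label{rem}
(i) There is an instance satisfying all hypotheses of \cite[Theorem 4]{gat}, with $\Sigma_X=I$ and $d\neq0$, that has an incorrect feasible stationary point with singular $\Lambda$.
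(ii) If $\mu_X\neq0$, $d^T\mu_X=0$, and $\lambda\ge\E\|X\|^2$, then $\cL$ has incorrect minimizers. This includes the case $d=0$, where Condition \ref{cond} along $d$ reads $0\le0$.
\end{remark}
These examples are verified in Appendix \ref{app:rem} and play no part in the proofs of the theorems.

\begin{appendices}
\section{Proofs}
\subsection{Proof of Theorem \ref{thm:min}}\label{app:min}
Both theorems rest on one lemma. For a scalar Gaussian $U$, possibly constant, write
\[
T_Uf=\E[f(U)]-\E[U]\,\E[f'(U)].
\]

\begin{lemma}\label{lem:sign}
Let $f$ be odd and $C^1$ with bounded derivative. Suppose that $f(u)>uf'(u)$, or equivalently $(f(u)/u)'<0$, for all $u>0$. Then $T_Uf$ has the same sign as $\E[U]$.
\end{lemma}
\begin{proof}
Let $U\sim\N(m,v)$. Since $T_{-U}f=-T_Uf$, it suffices to treat $m>0$. The case $v=0$ is the hypothesis, so let $v>0$ and $a=m/v$. The density of $U$ is an even function times $e^{au}$, hence an even function times $1+\tanh(au)$. As $f$ is odd, this gives $\E[f(U)]=\E[f(U)\tanh(aU)]$. Together with Stein's identity,
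\[
T_Uf=\E\bigl[f(U)(1+am-aU)\bigr]=\E[f(U)h(U)],\qquad h(u)=(1+am)\tanh(au)-au .
\]
On $(0,\infty)$ the ratio $h(u)/u$ decreases strictly from $a^2m$ to $-a$. So $h$ changes sign there once, from positive to negative, at some $u_0$. Subtracting a multiple of $u$ from $f$ changes neither $T_Uf$ nor the hypotheses, so we may assume $f(u_0)=0$. Then the odd functions $f$ and $h$ have the same sign everywhere and vanish only at $0,\pm u_0$. Thus $\E[f(U)h(U)]>0$.
\end{proof}

Let $g(u)=u\tanh u$. On $(0,\infty)$ we have $\tanh''<0$, so $\tanh(u)/u$ and $\tanh'(u)$ have negative derivatives. Their sum is $g'(u)/u$. The lemma therefore shows that
\begin{equation}\label{eq:sign}
T_U\tanh\quad\text{and}\quad T_Ug'\quad\text{have the same sign as }\E[U].
\end{equation}

We turn to the theorem. The choice $(A,b,c)=(0,d,d)$ gives $J=0$, so $\cL\ge0$. At a correct pair the expectations in $J$ cancel, so $\cL=0$. Conversely, suppose $\cL(\Lambda,\mu)=0$. Then $(0,d,d)$ is a maximizer, and \eqref{eq:foc} gives
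\[
S=S_X,\qquad R(d)=R_X(d).
\]
Put $U=d^TW$ and $U_X=d^TW_X$. Changing the signs of $\mu$ and $\mu_X$ if needed, assume $\E[U]\ge0$ and $\E[U_X]>0$. The two variables have the same second moment $s=d^TSd$, and $\E[g(U)]=d^TR(d)=\E[g(U_X)]$.

Both have laws in the family $U_m=m+\sqrt{s-m^2}\,\xi$, where $0\le m\le\sqrt s$ and $\xi\sim\N(0,1)$. For $0<m<\sqrt s$, Stein's identity and \eqref{eq:sign} give
\[
\frac{\partial}{\partial m}\E[g(U_m)]=\E\Bigl[g'(U_m)\Bigl(1-\frac{m\,\xi}{\sqrt{s-m^2}}\Bigr)\Bigr]=T_{U_m}g'>0 .
\]
So the continuous function $m\mapsto\E[g(U_m)]$ is injective on $[0,\sqrt s]$, and $U$ and $U_X$ have the same law. Finally, Stein's identity and $\Sigma=S-\mu\mu^T$ give
\begin{equation}\label{eq:R}
R(d)=\E[\tanh U]\,\mu+\E[\tanh'U]\,\Sigma d=(T_U\tanh)\,\mu+\E[\tanh'U]\,Sd .
\end{equation}
Subtracting the same formula for $R_X(d)$ leaves $(T_U\tanh)(\mu-\mu_X)=0$. By \eqref{eq:sign}, $\mu=\mu_X$, and then $S=S_X$ gives $\Sigma=\Sigma_X$. \qed

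\subsection{Proof of Theorem \ref{thm:stat}}\label{app:stat}
At a correct pair $J$ is minus the penalty. Its unique maximizer is $(0,d,d)$, for which $D\equiv0$, so Danskin's theorem gives $\nabla\cL=0$.

For the converse, fix a maximizer $(A,b,c)$ at the given stationary pair. We show that its discriminator $D$ vanishes. As a function of $(\Lambda,\mu)$, the difference $\cL-J$ is nonnegative and is zero at this pair, so $\nabla_{\Lambda,\mu}J=\nabla\cL=0$. With $H=\E[\nabla^2D(W)]$ and Stein's identity, this reads
\[
\E[\nabla D(W)]=0,\qquad \E[\nabla D(W)Z^T]=H\Lambda=0 .
\]
Since $\Lambda$ is invertible, $H=0$. In $\E[\nabla D(W)]-H\mu$ the quadratic part of \eqref{eq:D} cancels, and what remains is
\begin{equation}\label{eq:parallel}
(T_{b^TW}\tanh)\,b=(T_{c^TW}\tanh)\,c .
\end{equation}

\noindent\textbf{Claim:} $c=\pm b$.

If both sides of \eqref{eq:parallel} vanish, then $b^T\mu=c^T\mu=0$ by \eqref{eq:sign}, so $b=c=0$ by \eqref{eq:r} and \eqref{eq:nonorth}. Otherwise $c=\alpha b$ for some $\alpha\neq0$, and $U=b^TW$ has nonzero mean. Equation \eqref{eq:parallel} then says that $\varphi(\alpha)=\varphi(1)$ for the even function
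\[
\varphi(t)=t\,T_{tU}\tanh=T_U\bigl[u\mapsto t\tanh(tu)\bigr].
\]
Since $\partial_t\,[t\tanh(tu)]=g'(tu)$, we have
\[
\varphi'(t)=T_U\bigl[u\mapsto g'(tu)\bigr]=T_{tU}\,g' .
\]
By \eqref{eq:sign}, $\varphi$ is strictly monotone on $(0,\infty)$. Hence $\alpha=\pm1$, which proves the claim.

The two $\log\cosh$ terms in \eqref{eq:D} now cancel, so $A=H=0$ and $D\equiv0$. Thus $\cL(\Lambda,\mu)=J\le0$, and the pair is correct by Theorem \ref{thm:min}. \qed

\subsection{Proof of Remark \ref{rem}}\label{app:rem}
The Hessian of $b\mapsto\E[\log\cosh(b^TW)]$ lies between $0$ and $\E\|W\|^2I$, and likewise for $W_X$. So if $\lambda\ge\max\{\E\|X\|^2,\E\|G\|^2\}$, then $J$ is strictly concave in $(A,b,c)$, and any solution of \eqref{eq:foc} is its unique maximizer.

(i) Take $n=2$, $d=e_1$, $\mu_X=4e_1$, and $\Sigma_X=I$. On the segment of pairs $(\operatorname{diag}(1,t),4e_1)$, $0\le t\le1$, Condition \ref{cond} along $d$ reads $3\le4$. By continuity it holds on a compact neighborhood of the segment, along all $\tilde d$ close enough to $d$. With this neighborhood as the feasible set and $\lambda$ large, all hypotheses of \cite[Theorem 4]{gat} hold.

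At the incorrect pair with $t=0$ we have $S_X-S=e_2e_2^T$ and $R(d)=R_X(d)$. The maximizer is therefore $A=e_2e_2^T/(2\lambda)$, $b=c=d$. Danskin's theorem gives $\nabla_\mu\cL=-A\mu=0$ and $\nabla_\Lambda\cL=-A\Lambda=0$.

(ii) For $0\le t<1$, take $\mu=t\mu_X$ and $\Sigma=\Sigma_X+(1-t^2)\mu_X\mu_X^T$. Then $S=S_X$, and $d^TW$ and $d^TW_X$ are centered Gaussians with equal variance. By \eqref{eq:R}, $R(d)=R_X(d)$. So $(0,d,d)$ solves \eqref{eq:foc}, and $\cL=0$ at this incorrect pair. \qed
\end{appendices}

\end{document}
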